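\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\w}{\vec{\omega}}
\newcommand{\hw}{\hat{\vec{\omega}}}
\newcommand{\f}{\vec{f}}
\newcommand{\y}{\vec{y}}
\newcommand{\n}{\vec{\eta}}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the Riccati error bound for data assimilation\\ in Fourier-Galerkin Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Frank, Tchrakian and Zhuk on state estimation for the Fourier-Galerkin (FG) model of the Navier-Stokes (NS) equations on a two-dimensional torus. The initial state, the forcing and the observation noise lie in given ellipsoids. The theorem says that if the gain of the filter satisfies an algebraic Riccati inequality along the estimate, then the squared error stays below an explicit bound that tends exponentially to a constant. We identify the Riccati inequality with a Lyapunov inequality for the error equation, and obtain the same bound by the classical device of completing one square. Making that square vanish gives an example in which the bound is attained at all times.
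\end{abstract}

\section{Introduction}
\label{sec:introduction}

Data Assimilation (DA) reconstructs the state of a physical system from a model and from noisy measurements. In its deterministic form, the unknown data are only assumed to lie in a bounding set, and one asks for an error bound valid for the whole set. Optimal nonlinear filters are too expensive for fluid models, so a common substitute is an observer: a copy of the model, corrected by a gain acting on the mismatch in the output.

Frank, Tchrakian and Zhuk~\cite{FTZ} proposed such an observer for the FG approximation of the periodic two-dimensional vorticity equation with ellipsoidal uncertainty. Their main result, \cite[Theorem~4.1]{FTZ}, bounds the worst-case error when the gain satisfies an algebraic Riccati inequality. Their proof estimates the disturbances by a weighted Schwarz inequality, removes the resulting square root by a second inequality, applies the Bellman lemma, and finishes with a dual maximization over the ellipsoid of initial states.

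In this note we prove that theorem, with the same constants, from one identity. The key observation is that the six terms of the Riccati inequality need not be treated separately. Once the forcing and the noise are merged into one input $w$ with $|w|\le1$, the error solves $\dot e=Le+Gw$, and the six terms together with the viscous term are exactly $L+L^\star+GG^\star$. The derivative of $|e|^2$ is the quadratic form of this matrix, plus $|w|^2$, minus a square. Dropping the square proves the theorem (Section~\ref{sec:main}), and making it vanish shows that the bound cannot be improved in general (Section~\ref{sec:example}).

The ingredients are not new. The error equation, the use of skew-symmetry and the Lyapunov function $|e|^2$ are those of~\cite{FTZ}; we derive what we need and quote none of its results. Wynn and Goulart~\cite[Theorem~2.15]{WG} had earlier used the same type of cancellation to construct observers for energy-preserving systems without noise. Completion of squares is the standard link between Riccati and dissipation inequalities~\cite{Willems}. Inequalities for $L+L^\star+GG^\star$ underlie the invariant-ellipsoid bounds for linear systems with bounded inputs~\cite{BEFB,ANP}; see~\cite{Acikmese,AB} for extensions to nonlinear terms and to observers. Observers for the NS equations without Galerkin truncation are studied under different hypotheses in~\cite{AOT,ZZF}. The contribution here is the reduction of the theorem of~\cite{FTZ} to the classical identity. The only earlier proof of that theorem known to us is the original one, and Section~\ref{sec:comparison} compares the two.

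\section{Mathematical preliminaries}
\label{sec:preliminaries}

\paragraph{Notation.} We write $(\cdot,\cdot)$ and $|\cdot|$ for the standard Hermitian inner product and norm, and $X^\star$ for the adjoint of a matrix $X$. For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and $\lambda(X)$ is the largest eigenvalue of $X$. Thus $X\le\lambda(X)I$.

\paragraph{Fourier-Galerkin model.} Let $\Omega$ be the torus with side lengths $L_x,L_y$ and normalized Lebesgue measure. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the span of the $N$ modes
\[
\exp\bigl(2\pi i(cx/L_x+dy/L_y)\bigr),\qquad c,d\in\mathbb Z,\quad |c|\le N_1/2,\quad |d|\le N_2/2,
\]
where $N_1,N_2\ge2$. We identify a function in this span with its coefficient vector in $\mathbb C^N$, and call the vector \emph{real} if the function is real-valued. For a viscosity $\nu>0$, diffusion and convection are given by
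\[
Az:=\nu\Delta z,\qquad B(v)z:=-\Pi(u_v\cdot\nabla z),\qquad u_v:=\nabla^\perp(-\Delta)^{-1}v,
\]
where $\nabla^\perp=(-\partial_y,\partial_x)$ and $(-\Delta)^{-1}$ is set to zero on constants.

Clearly $A=A^\star\le0$. On $\mathbb C^N$ we have $\lambda(A)=0$. If the state and its estimate are confined to functions of zero mean, the constant mode may be dropped, and then $\lambda(A)=-4\pi^2\nu/\max(L_x,L_y)^2$. The proof below is the same for either state space.

\paragraph{The matrix $B_1$.} Since $B(z)v$ is linear in $z$, we can define a matrix $B_1(v)$ by
\begin{equation}\label{eq:B1}
B_1(v)z:=B(z)v .
\end{equation}
This agrees with the column-by-column definition in~\cite{FTZ}. The matrix defined there sends $z$ to $B(\Psi\Psi^\star z)v$, where $\Psi\Psi^\star$ deletes the constant mode, and $B(z)$ does not depend on that mode.

\paragraph{Skew-symmetry.} If $v$ is real, then $u_v$ is real and divergence-free, so
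$(B(v)z,z')+(z,B(v)z')=-\int_\Omega\dv(u_v\,z\overline{z'})=0$ for all $z,z'$. That is,
\begin{equation}\label{eq:skew}
B(v)+B^\star(v)=0\qquad\text{for real }v .
\end{equation}

\section{Problem statement}
\label{sec:problem}

The real vorticity $\w$, the output $\y$ and the estimate $\hw$ satisfy
\begin{align}
\frac{d\w}{dt}&=B(\w)\w+A\w+D\f, & \w(0)&=\w_0,\label{eq:state}\\
\y&=H\w+F\n,\label{eq:obs}\\
\frac{d\hw}{dt}&=B(\hw)\hw+A\hw+PH^\star(\y-H\hw), & \hw(0)&=0.\label{eq:filter}
\end{align}
Here $D,H,F$ are given matrices, and the Hermitian gain $P$ may depend on time and on the estimate. Because the coordinates are complex, we read the transposes in~\cite{FTZ} as adjoints, as the proof there does.

The unknown data $(\w_0,\f,\n)$, with $\f$ and $\n$ measurable, range over the set $\E$ defined by
\begin{equation}\label{eq:E}
(S^{-1}\w_0,\w_0)\le1,\qquad (Q^{-1}\f,\f)+(R^{-1}\n,\n)\le1\quad\text{for a.e. }t,
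\end{equation}
where $S$, $Q(t)$ and $R(t)$ are Hermitian positive definite.

As in~\cite{FTZ}, the result concerns given solutions of~\eqref{eq:state}--\eqref{eq:filter}. These are locally absolutely continuous on an interval $[0,T)$, $0<T\le\infty$, and relations involving derivatives hold almost everywhere. \textbf{The goal} is to bound
\[
\sigma(t):=|e(t)|^2,\qquad e:=\w-\hw,
\]
uniformly over $\E$.

\section{Main results}
\label{sec:main}

The following statement is \cite[Theorem~4.1]{FTZ}, except that we do not require the matrix inequality to be strict.

\begin{theorem}[Frank, Tchrakian and Zhuk]\label{t:main}
Let $q>0$ and $\gamma:=2|\lambda(A)|+q$. Suppose that, for all data in $\E$ and almost all $t\in[0,T)$,
\begin{equation}\label{eq:ARE}
\Ric:=B_1(\hw)+B_1^\star(\hw)+DQD^\star-PH^\star H-H^\star HP+PH^\star FRF^\star HP\le-qI .
\end{equation}
Then, for all $t\in[0,T)$,
\begin{equation}\label{eq:bound}
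\sup_{(\w_0,\f,\n)\in\E}\sigma(t)\le\frac1\gamma+\Bigl(\lambda(S)-\frac1\gamma\Bigr)\exp(-\gamma t).
\end{equation}
\end{theorem}

\begin{proof}
Fix data in $\E$. Since $B(\w)\w-B(\hw)\hw=B(\w)e+B_1(\hw)e$ by~\eqref{eq:B1}, subtracting~\eqref{eq:filter} from~\eqref{eq:state} gives $\dot e=Le+Gw$, where
\[
L:=B(\w)+B_1(\hw)+A-PH^\star H,\quad
G:=\bigl[\,DQ^{1/2},\ -PH^\star FR^{1/2}\,\bigr],\quad
w:=\begin{bmatrix}Q^{-1/2}\f\\ R^{-1/2}\n\end{bmatrix}.
\]
We have $|w|\le1$ by~\eqref{eq:E}, and $L+L^\star+GG^\star=2A+\Ric\le-\gamma I$ by~\eqref{eq:skew} and~\eqref{eq:ARE}. Completing the square in $\dot\sigma=((L+L^\star)e,e)+2\operatorname{Re}(w,G^\star e)$ yields
\begin{equation}\label{eq:identity}
\dot\sigma=\bigl((L+L^\star+GG^\star)e,e\bigr)+|w|^2-|w-G^\star e|^2\le1-\gamma\sigma .
\end{equation}
So $\exp(\gamma t)(\sigma-1/\gamma)$ is non-increasing. As $\sigma(0)=|\w_0|^2\le\lambda(S)(S^{-1}\w_0,\w_0)\le\lambda(S)$, this gives~\eqref{eq:bound}.
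\end{proof}

The linear matrix inequality of \cite[Corollary~4.3]{FTZ} is a special case.

\begin{corollary}[Noise-free output]
When $F=0$, the bound~\eqref{eq:bound} holds if, for all data in $\E$ and almost all $t$,
\[
B_1(\hw)+B_1^\star(\hw)+DQD^\star-PH^\star H-H^\star HP\le-qI .
\]
\end{corollary}

\begin{proof}
The last term of $\Ric$ vanishes.
\end{proof}

\begin{remark}[Scope of the hypothesis]\label{r:scope}
Condition~\eqref{eq:ARE}, strict or not, forces $H$ to be injective on the state space. Indeed, if $Hz=0$ and $|z|=1$, then for almost all $t$
\[
-q\ge(\Ric z,z)\ge2\operatorname{Re}\bigl(B_1(\hw(t))z,z\bigr),
\]
and the right-hand side tends to $0$ as $t\to0$, because $\hw(0)=0$. The proof above, however, gives~\eqref{eq:bound} for \emph{any} $\gamma>0$ such that $2A+\Ric\le-\gamma I$. In this weaker condition, viscosity can supply the damping on $\ker H$.
\end{remark}

\subsection{Comparison with the original proof}
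\label{sec:comparison}

Both proofs are energy arguments for $|e|^2$, and the original is not long. The saving lies in the estimates that are no longer made. Equation numbers below refer to the arXiv version of~\cite{FTZ}.

\textbf{Disturbances.} The central step \cite[(19)]{FTZ} bounds the disturbance term by its worst case over the ellipsoid, using the Schwarz inequality in a weighted product norm. This produces the square root of a quadratic form, which must then be removed by $2\sqrt a\le a+1$ before it can be combined with the energy balance \cite[(17)--(18)]{FTZ}. Here no worst case is computed and neither inequality is invoked. The equality in~\eqref{eq:identity} replaces all three displays, and the matrix of the hypothesis appears in it whole.

\textbf{Integration and initial state.} The Bellman lemma and the passage to a dual maximization problem \cite[(21)--(22)]{FTZ} are replaced by the monotonicity of one function and the relation $I\le\lambda(S)S^{-1}$. These two savings are minor.

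Apart from the hypotheses and the definition of $\lambda(\cdot)$, the only inequality left in the proof is $|w-G^\star e|^2\ge0$.

\subsection{An example attaining the bound}
\label{sec:example}

Identity~\eqref{eq:identity} shows how to obtain equality: we need $|w|=1$ and $w=G^\star e$, with $e$ in the least damped direction. The following example is not needed for the proof.

\textbf{Data.} Work on functions of zero mean, assume without loss of generality that $L_x\ge L_y$, and let $v:=\sqrt2\cos(2\pi x/L_x)$. Then $|v|=1$ and $Av=\lambda(A)v$. Moreover $u_v\cdot\nabla v=0$, and $(B(z)v,v)=-\frac12\int_\Omega\dv(u_zv^2)=0$ for every $z$. Hence
\begin{equation}\label{eq:shear}
B(v)v=B_1(v)v=B_1^\star(v)v=0 .
\end{equation}
Take $S=sI$ with $s>0$, and let $r(t)$ be the right-hand side of~\eqref{eq:bound}. Thus $r>0$, $r(0)=s$ and $\dot r=1-\gamma r$. Set
\[
D=H=R=I,\qquad F=0,\qquad Q=r^{-1}I,\qquad P=\tfrac12\bigl(B_1(\hw)+B_1^\star(\hw)+Q+qI\bigr),
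\]
so that $\Ric=-qI$ identically. The data $\w_0=\sqrt s\,v$, $\f=v/\sqrt r$, $\n=0$ belong to $\E$.

\textbf{Error.} By~\eqref{eq:shear} and uniqueness of solutions, $\w$ and $\hw$ stay on the line $\mathbb Rv$, and $e=\rho v$ with
\[
\dot\rho=-\tfrac12(\gamma+r^{-1})\rho+r^{-1/2},\qquad\rho(0)=\sqrt s .
\]
Since $\dot r=1-\gamma r$, the solution is $\rho=\sqrt r$. Therefore $\sigma(t)=r(t)$, and~\eqref{eq:bound} is an equality for all $t\ge0$. The same construction with $q'>q$ in place of $q$ satisfies the strict inequality of~\cite{FTZ}, and its error approaches the bound as $q'\downarrow q$.

\section{Conclusion}
\label{sec:conclusion}

With the viscous term added, the Riccati condition of~\cite{FTZ} yields the Lyapunov inequality $L+L^\star+GG^\star\le-\gamma I$ for the error equation, and the error bound follows by completing one square. The argument uses only that $A=A^\star\le0$, that $B$ is linear, and that $B(\w)$ is skew-Hermitian along the true state, so it applies to any finite-dimensional model with these properties. It does not construct a gain. By Remark~\ref{r:scope}, a construction for incomplete observations has to start from a condition weaker than~\eqref{eq:ARE}, such as $2A+\Ric\le-\gamma I$.

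\end{document}
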